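# The number of switches needed by randomized algorithms for the multislope ski-rental problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multislope ski-rental problem, a player can lower the rental rate from $r_0$ to $r_k$ through $k$ paid upgrades. For the additive model, Hu and Xu [*RAIRO-Theor. Inf. Appl.* **51** (2017) 91–98] gave a randomized algorithm with competitive ratio $\frac{e}{e-1+r_k/r_0}$, which switches slopes up to $k$ times. We show that, for $r_k>0$, the number of switches necessary and sufficient for this ratio, in the worst case over instances with any number of slopes, is $\delta_0^{-1}\ln(r_0/r_k)+O(1)$, where $\delta_0^{-1}\approx1.167$. For every attainable ratio $c$, we prove a lower bound on the number of switches in terms of Erlang's waiting-time formula. It is always tight to within two switches, tight to within one when $c\ge1.572$, and exact when $c\ge1.77$. We also determine the optimal worst-case ratio with a single switch for every $r_k/r_0\in(0,1)$.

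**Mathematics Subject Classification.** 68W27, 91A80.

**Keywords and phrases.** Online algorithms, ski rental, randomized algorithms, limited switching, lower bounds.

## 1. Introduction

The ski-rental problem asks when to stop renting a resource and buy it, if the duration of use is unknown. Karlin *et al.* [7, 8] showed that the optimal competitive ratio is $2$ for deterministic algorithms and $\frac e{e-1}$ for randomized ones. In the multislope problem there are $k+1$ options, or slopes, with increasing prices and decreasing rental rates $r_0>\dots>r_k$. They may represent service contracts or the sleep states of a device [1]. Fujiwara *et al.* [5] studied how the deterministic ratio depends on the number of slopes. When each slope must be paid for in full, the worst-case ratio is $4$ for deterministic algorithms [13] and $e$ for randomized ones [2, 12].

In the additive model, an upgrade costs only the difference of the prices. Write $a=r_k/r_0$. Lotker *et al.* [12] obtained the ratio $\frac{e-a}{e-1}$ for this model, together with a numerical method for finding an optimal strategy for a given instance. Hu and Xu [6] lowered the bound to
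$$H(a)=\frac{e}{e-1+a}.$$
No smaller function of $a$ is possible, because $H(a)$ is already optimal for two slopes [11]. However, their algorithm, implemented with one random number as in [12], passes through all $k$ upgrades at separate times whenever it upgrades at all. A player who can renegotiate a contract only a few times cannot follow it. This raises the question of how many switches the ratio $H(a)$ really requires. To our knowledge, earlier work restricts the number of slopes offered, but not the number that the player may use.

In this paper, we bound the number of switches from both sides, for $0<a<1$ and in the worst case over instances with any number of slopes. We prove that the ratio $c$ can be guaranteed with $m$ switches only if
$$a\ \ge\ 1-\Big(1-\frac1c\Big)\sum_{j=0}^{m}\frac{(j-m)^j}{c^j\,j!}\,e^{(m-j)/c}.\tag{1.1}$$
This condition is also sufficient when $m=1$ or $c\ge1.77$. For the other values $c\ge H(a)$, it is sufficient if two more switches are allowed, and one more is enough when $c\ge1.572$. In particular, the $k$ switches of Hu and Xu can be reduced to about $1.167\ln(1/a)$, and no further. The upper bounds are existence results, obtained by a minimax argument.

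## 2. Problem statement and preliminaries

We use the notation of [6, 12]. An instance has prices $0=b_0<b_1<\dots<b_k$ and rates $1=r_0>r_1>\dots>r_k=a>0$. The player starts in slope $0$ and pays $b_j-b_i$ to move from slope $i$ to slope $j>i$. Put
$$d_i=r_{i-1}-r_i,\qquad s_i=(b_i-b_{i-1})/d_i .$$
We assume $s_1<\dots<s_k$. This loses nothing, since deleting a slope that is never uniquely optimal preserves $a$ and the offline cost, and only restricts the player.

A deterministic algorithm is a vector $\tau$ with $0\le\tau_1\le\dots\le\tau_k\le\infty$, where $\tau_i$ is the time at which it first reaches a slope $j\ge i$. By the decomposition into two-slope problems in [12], the costs of a game that ends at time $t>0$ are
$$C_{OPT}(t)=at+\sum_{i=1}^k d_i\min\{t,s_i\},\qquad C_\tau(t)=at+\sum_{i=1}^k d_i\big(\min\{t,\tau_i\}+s_i\mathbf 1[\tau_i<t]\big).\tag{2.1}$$
Charging also for purchases made exactly at time $t$ would not change any competitive ratio, because $C_{OPT}$ is continuous.

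The number of *switches* of $\tau$ is the number of distinct finite values among its coordinates. Thus a jump over several slopes is one switch. For an integer $m\ge1$, let $\mathcal A_m$ be the set of vectors with at most $m$ switches. An *$m$-switch algorithm* is a probability distribution $P$ on $\mathcal A_m$. It is $c$-competitive if its expected cost satisfies $C_P(t)\le c\,C_{OPT}(t)$ for all $t>0$.

Let $R(m,a)$ be the supremum, over all instances with $r_k/r_0=a$, of the best ratio of an $m$-switch algorithm. Let $M(c,a)$ be the least $m\ge1$ with $R(m,a)\le c$.

Our bounds involve the following function. Let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1)$, let $S_n=U_1+\dots+U_n$, and let $\nu(u)=\min\{n\ge0:S_n\ge u\}$. For $c>1$ define
$$w_c(u)=\mathbb E\,c^{-\nu(u)}.$$
Then $w_c(u)=1$ for $u\le0$, and conditioning on $U_1$ gives
$$c\,w_c(u)=\int_{u-1}^u w_c(v)\,dv\qquad(u>0).\tag{2.2}$$
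Hence $w_c(0+)=1/c$, the function $w_c$ is continuous on $(0,\infty)$, and
$$c\,w_c'(u)=w_c(u)-w_c(u-1)<0\qquad(u>0,\ u\ne1).\tag{2.3}$$
Solving (2.3) on successive unit intervals shows that $w_c(m)$ is the right side of (1.1). This is Erlang's formula [4] for the tail of the waiting time in an M/D/1 queue with load $1/c$.

As $c$ increases from $1$ to $\infty$, $w_c(m)$ decreases continuously and strictly from $1$ to $0$. We may therefore define $c_m(a)$ and $\mu(c,a)$ by
$$w_{c_m(a)}(m)=a,\qquad \mu(c,a)=\min\{m\ge1:w_c(m)\le a\}.$$
For example, $c_1(a)$ is the root $c>1$ of $(1-1/c)e^{1/c}=1-a$.

Finally, let $\delta=\delta(c)>0$ be given by $(e^\delta-1)/\delta=c$, so that $\mathbb Ee^{\delta U}=c$. The function $\delta(c)$ is increasing. We put $\gamma=\frac e{e-1}$ and $\delta_0=\delta(\gamma)\approx0.8566$. Direct evaluation gives $0.855<\delta_0<0.86$ and $\delta(1.572)>0.845$.

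We shall need the estimate
$$w_c(u)\ge e^{-\delta u}/c\qquad(u>0),\tag{2.4}$$
which follows by Kingman's martingale method [9]. The martingale $c^{-n}e^{\delta S_n}$ is bounded up to time $\nu=\nu(u)$, so $\mathbb E\,c^{-\nu}e^{\delta S_\nu}=1$. Given $\nu$ and $S_{\nu-1}$, the overshoot $S_\nu-u$ is uniform on an interval $[0,\theta]$ with $\theta\le1$. Thus $1\le c\,e^{\delta u}\,\mathbb Ec^{-\nu}$, which is (2.4).

## 3. A lower bound on the competitive ratio

In this section we use instances with widely separated breakpoints, a device that also appears in the non-additive lower bounds of [2, 13]. In our instances consecutive rates are close to each other.

**Theorem 3.1.** *For all $0<a<1$ and $m\ge1$,*
$$R(m,a)\ge\max\{H(a),\,c_m(a)\}.$$

*Proof.* The bound $H(a)$ is due to [11]. To recall why it holds, take $k=1$, $s_1=1$ and an exponential ending time with mean $1$. Every deterministic algorithm then has expected cost $1$, while the expected offline cost is $1/H(a)$.

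For the second bound, let $c>R(m,a)$ and fix $k$. For $\Lambda>1$, consider the instance with $r_i=a^{i/k}$ and $s_i=\Lambda^{2i}$ for $1\le i\le k$. Take a $c$-competitive $m$-switch algorithm for it. For $0\le i\le k$, let $X_i$ be its rental rate just before time $t_i=\Lambda^{2i+1}$.

(i) We first bound the rates $X_i$. The rent paid by time $t_i$ is at least $X_it_i$, and $C_{OPT}(t_i)\le b_i+r_it_i\le(r_i+1/\Lambda)t_i$. Hence
$$\mathbb EX_i\le c(r_i+1/\Lambda).$$
If $X_i<r_i$, then $i<k$ and the algorithm has paid at least $b_{i+1}\ge d_{i+1}\Lambda t_i$. Since $C_{OPT}(t_i)\le t_i$, this event has probability at most $c/(d_{i+1}\Lambda)$.

The vector $(X_0,\dots,X_k)$ ranges over a finite set that does not depend on $\Lambda$. Let $\Lambda\to\infty$ along a sequence on which its law converges. The limiting vector takes at most $m$ values other than $1$, and it satisfies
$$X_i\ge r_i\ \text{ almost surely},\qquad \mathbb EX_i\le c\,r_i.\tag{3.1}$$

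(ii) We next turn (3.1) into an integral inequality. For $1\le j\le k$, let $\pi_j$ be the probability that $r_j$ occurs among $X_0,\dots,X_k$. Put $u_0=0$ and $u_i=\pi_1+\dots+\pi_i$, so that $u_k\le m$. Define the nonincreasing function
$$\omega(u)=\begin{cases}1,&u\le0;\\ r_i,&u_{i-1}<u\le u_i,\quad 1\le i\le k;\\ a,&u>u_k.\end{cases}$$
The law of $X_i$ puts mass at most $\pi_j$ on $r_j$ for $1\le j\le i$, and no mass below $r_i$. Its mean is smallest when the lowest permitted rates are filled first. Therefore
$$\int_{u_i-1}^{u_i}\omega(v)\,dv\le\mathbb EX_i\le c\,r_i .$$
Let $c'=ca^{-1/k}$. For $u>0$, take the largest $i$ with $u_i<u$. Then $\omega(u)\ge a^{1/k}r_i$, and monotonicity of $\omega$ gives
$$\mathbb E\,\omega(u-U)\le\int_{u_i-1}^{u_i}\omega(v)\,dv\le c'\omega(u).\tag{3.2}$$

(iii) Iterating (3.2), we obtain $\omega(u)\ge\mathbb E\big[(c')^{-N}\omega(u-S_N)\big]$ for $N=\min\{n,\nu(u)\}$ and every $n$. Letting $n\to\infty$ gives $\omega(u)\ge w_{c'}(u)$. Since $\omega(u)=a$ for $u>m$, continuity gives $w_{c'}(m)\le a$, that is,
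$$c\ge a^{1/k}c_m(a).$$
Now let $k\to\infty$ and $c\downarrow R(m,a)$. □

## 4. Randomized algorithms and their competitive ratios

The instances of Section 3 only test which slopes the player selects. A general instance also tests when they are bought. The next theorem shows that the two difficulties together require few extra switches.

**Theorem 4.1.** *Let $0<a<1$. Every additive instance with $r_k/r_0=a$ has a $c$-competitive $m$-switch algorithm in each of the following cases:*

(i) *$m=1$ and $c=c_1(a)$;*

(ii) *$c\ge1.77$ and $w_c(m)\le a$;*

(iii) *$c\ge\max\{H(a),1.572\}$ and $m\,\delta(c)\ge\ln(1/a)$;*

(iv) *$c=H(a)$, $m\ge3$ and $m\,\delta_0\ge\ln(e/a+\gamma)$.*

The proof rests on two lemmas. For $0\le a<1$, call a function $\sigma:[a,\infty)\to[0,\infty)$ *admissible* if it is continuous, convex, piecewise linear with finitely many pieces, and zero on $[1,\infty)$. Such a function is nonincreasing. With $v=(\sigma-1)^+$, put
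$$y(\sigma)=a+\int_a^1\frac{v(\rho)}{1+v(\rho)}\,d\rho=a+\int_a^1\Big(1-\frac1{\max\{1,\sigma(\rho)\}}\Big)d\rho .$$
The first lemma removes the instance from the problem.

**Lemma 4.2.** *Let $0<a<1$ and $c>1$. Suppose that there are random variables $W_1,\dots,W_m\ge a$ such that, for every admissible $\sigma$ and every $x>0$,*
$$\Phi(\sigma,x):=\mathbb E\min\Big\{1,\ \min_{1\le l\le m}\big(W_l+x\sigma(W_l)\big)\Big\}\le c\,\big(y(\sigma)+x\big).\tag{4.1}$$
*Then every instance with $r_k/r_0=a$ has a $c$-competitive $m$-switch algorithm.*

*Proof.* Fix an instance and a random ending time $T$ with finite support $0<t_1<\dots<t_n$. We first find $\tau\in\mathcal A_m$ with
$$\mathbb EC_\tau(T)\le c\,\mathbb EC_{OPT}(T).\tag{4.2}$$
Put $t_0=0$, $\lambda=(1-a)/\mathbb ET$, and
$$\zeta(s)=a+\lambda\,\mathbb E\min\{T,s\},\qquad\rho_j=\zeta(t_j),\qquad\sigma_j=\lambda\Pr(T>t_j).$$
Then $\rho_0=a$ and $(\rho_n,\sigma_n)=(1,0)$. The $\sigma_j$ decrease strictly, and $\rho_{j+1}-\rho_j=\sigma_j(t_{j+1}-t_j)$.

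Given indices $j(1)\le\dots\le j(k)$, let $\tau_i=t_{j(i)}$ if $j(i)<n$, and let $\tau_i=\infty$ if $j(i)=n$. From (2.1) and $\sum_i d_i=1-a$, we have
$$\lambda\,\mathbb EC_{OPT}(T)=\sum_id_i\,\zeta(s_i),\qquad\lambda\,\mathbb EC_\tau(T)=\sum_id_i\big(\rho_{j(i)}+s_i\sigma_{j(i)}\big).\tag{4.3}$$

Let $\sigma$ be the lower convex envelope of the points $(\rho_j,\sigma_j)$, extended by zero beyond $1$. It is admissible, and $\sigma\le\sigma_j$ on $[\rho_j,\rho_{j+1}]$. We claim that
$$\Phi(\sigma,s)\le c\,\zeta(s)\qquad(s>0).\tag{4.4}$$
If $s\ge t_n$, this holds because $\zeta(s)=1$. If $t_j\le s<t_{j+1}$, then
$$\zeta(s)-s\sigma_j=a+\sum_{l<j}\Big(1-\frac{\sigma_j}{\sigma_l}\Big)(\rho_{l+1}-\rho_l)\ge y(\sigma/\sigma_j).$$
So (4.4) follows from (4.1), applied to $\sigma/\sigma_j$ and $x=s\sigma_j$.

We may replace each $W_l$ by $\min\{W_l,1\}$ without changing $\Phi$. Each point $(W_l,\sigma(W_l))$ is then a convex combination of two of the points $(\rho_j,\sigma_j)$. Choose one of the two indices with the corresponding probabilities, and call it $J_l$. Let $j(i)$ minimize $\rho_j+s_i\sigma_j$ over $j\in\{J_1,\dots,J_m,n\}$.

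Since the $s_i$ increase and the $\sigma_j$ decrease, $j(i)$ is nondecreasing in $i$. The resulting $\tau$ therefore lies in $\mathcal A_m$. Conditioning on $W_1,\dots,W_m$ and using concavity of the minimum, we get
$$\mathbb E\big(\rho_{j(i)}+s_i\sigma_{j(i)}\big)\le\Phi(\sigma,s_i).$$
By (4.3) and (4.4), some realization satisfies (4.2).

It remains to apply the minimax principle [14], which we justify directly. The set $\mathcal A_m$ is closed in $[0,\infty]^k$, so the probability measures on it form a weakly compact set. The cost $C_\tau(t)$ is bounded and lower semicontinuous in $\tau$. Hence the sets
$$\{P:C_P(t)\le c\,C_{OPT}(t)+\varepsilon\},\qquad t>0,\ \varepsilon>0,$$
are closed. For a finite set $F$ of times, the convex set of vectors $(C_P(t)-c\,C_{OPT}(t))_{t\in F}$ meets $(-\infty,\varepsilon)^F$. Otherwise a separating hyperplane would give a distribution on $F$ for which (4.2) fails for every $\tau$. These closed sets thus have the finite intersection property, and any $P$ in their intersection is $c$-competitive. □

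The second lemma reduces a bound for all admissible functions to an inequality in one variable.

**Lemma 4.3.** *Let $0\le a<1$ and $c>1$. Let $Z\ge1$ be a bounded random variable, and put $\psi(h)=\mathbb E(h-Z)^+$. Suppose that, whenever $\psi(h)>0$, the number $\beta=(c-1)/\psi(h)$ satisfies*
$$e^{\beta(h-1)}\ge(1-a)(1+\beta h).\tag{4.5}$$
*Then $\mathbb E(\sigma(zZ)-1)^+\le c-1$ for every admissible $\sigma$ and every positive $z\ge y(\sigma)$. In particular, $\mathbb E\,\sigma(zZ)\le c$.*

*Proof.* Let $v=(\sigma-1)^+$, and suppose that $\mathbb Ev(zZ)>c-1$. This expectation is continuous in $z$ and vanishes for $z\ge1$. After increasing $z$, we may assume that
$$\mathbb Ev(zZ)=c-1,\qquad z>y(\sigma).$$
By convexity, $v$ is a finite sum
$$v(\rho)=\sum_j\alpha_j(h_j-\rho/z)^+,\qquad\alpha_j>0,\quad a<zh_j<1.$$
Let $h_*$ be the largest $h_j$. Since $\sigma(zh_*)=1$ and $\sigma(1)=0$, convexity gives $v(\rho)\ge(zh_*-\rho)^+/(1-zh_*)$. Taking expectations, we obtain for every $j$
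$$c-1\ge\frac{z\psi(h_*)}{1-zh_*}\ge\frac{z\psi(h_j)}{1-zh_j}.$$

Consider only the indices with $\psi(h_j)>0$. Put $\beta_j=(c-1)/\psi(h_j)$ and $v_j(\rho)=\beta_j(h_j-\rho/z)^+$. The last inequality says that $\beta_j/z\ge1+\beta_jh_j$. Together with (4.5), this gives
$$\begin{aligned}a+\int_a^1\frac{v_j}{1+v_j}\,d\rho&=zh_j-\frac z{\beta_j}\ln\Big(1+\beta_jh_j-\frac{a\beta_j}z\Big)\\&\ge zh_j-\frac z{\beta_j}\ln\big((1-a)(1+\beta_jh_j)\big)\ \ge\ z.\end{aligned}$$
The weights $\alpha_j/\beta_j$ sum to $\mathbb Ev(zZ)/(c-1)=1$, and $v\ge\sum_j(\alpha_j/\beta_j)v_j$. Since $v\mapsto v/(1+v)$ is increasing and concave, it follows that $y(\sigma)\ge z$, a contradiction. □

*Proof of Theorem 4.1.* We verify (4.1). Write $y=y(\sigma)$ and $\Phi=\Phi(\sigma,x)$. Since $\Phi\le1$, we may assume that
$$y+x<1/c.\tag{4.6}$$

In cases (ii)–(iv) we use a randomly shifted sequence, as in randomized doubling (see [12]). We choose a nonincreasing function $w:\mathbb R\to[a,\infty)$ with $w\ge1$ on $(-\infty,0]$, and set $W_l=w(l-U)$. For $u\le m$, exactly one number $l-U$ with $l\in\mathbb Z$ lies in $(u-1,u]$, and it is uniform on that interval. For this $l$, either $1\le l\le m$ or $w(l-U)\ge1$. Hence
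$$\Phi\le\mathbb E\big[Y+x\sigma(Y)\big]\qquad\text{for }Y=w(u-U)\text{ and any }u\le m.\tag{4.7}$$

**(i) When $m=1$ and $c=c_1(a)$.** Let $W_1$ have density $c/(1-\rho)$ on $[a,1/c]$. This is a probability density by the equation for $c_1(a)$. Put $F=1/\max\{1,\sigma\}$, so that $0\le F\le1$ and $F\sigma\le1$. Bounding the minimum in (4.1) by a convex combination with weights $1-F(W_1)$ and $F(W_1)$, we get
$$\begin{aligned}\Phi&\le1-\mathbb E\big[F(W_1)(1-W_1)\big]+x\\&=1-c\int_a^{1/c}F\,d\rho+x\\&=ca+c\int_a^{1/c}(1-F)\,d\rho+x\ \le\ cy+x.\end{aligned}$$

**(ii) When $c\ge1.77$ and $w_c(m)\le a$.** Take $w=\max\{a,w_c\}$. By (4.6), there is $u\in(0,m]$ with $w_c(u)=y$. Let $Z=w_c(u-U)/y$. Then $Z\ge1$, and $\mathbb EZ=c$ by (2.2). If $Z$ satisfies (4.5), then (4.7) and Lemma 4.3 give $\Phi\le cy+cx$, as required.

Put $g=c/(c-1)$. We first show that
$$\mathbb E(Z-h)^+\le(c-1)h^{1-g}\qquad(h\ge1).\tag{4.8}$$
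Fix $q>0$, and let $\chi(t)=\int_{t-1}^t(w_c(v)-q)^+dv$. Consider $t>0$ with $w_c(t)\le q$. The variable $w_c(t-U)$ lies between $w_c(t)$ and $w_c(t-1)$, and it has mean $c\,w_c(t)$. Bounding the convex function $(\,\cdot\,-q)^+$ by its chord and using (2.3), we have, for $t\neq1$,
$$\chi(t)\le\big(w_c(t-1)-q\big)^+\frac{(c-1)w_c(t)}{w_c(t-1)-w_c(t)}=\frac{\chi'(t)\,w_c(t)}{g\,w_c'(t)}.$$
As $w_c'<0$, the quotient $\chi/w_c^{\,g}$ is nonincreasing on this range of $t$.

If $q<1/c$, the range begins where $w_c=q$, and there the quotient equals $(c-1)q^{1-g}$. If $q\ge1/c$, the range begins at $0+$, where the quotient equals $(1-q)^+c^g$. This is again at most $(c-1)q^{1-g}$, because $(1-q)q^{g-1}$ is largest at $q=1/c$. Taking $q=yh$ and $t=u$ proves (4.8).

For $h>1$, it follows from (4.8) and Bernoulli's inequality that
$$\psi(h)\le h-c+(c-1)h^{1-g}=\int_1^h(1-\rho^{-g})\,d\rho\le\max\Big\{1,\frac g2\Big\}\frac{(h-1)^2}h.$$
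For $c\ge1.77$ we have $\max\{1,g/2\}\le\frac32(c-1)$. Writing $\xi=\beta(h-1)$, we obtain $\beta h\le\frac32\xi^2$. Finally, the inequalities $\xi^3\ge3\xi^2-4$ and $\xi^4\ge6\xi^2-9$ give
$$\frac{e^\xi-1}\xi-\frac32\xi\ge1-\xi+\frac{\xi^2}6+\frac{\xi^3}{24}+\frac{\xi^4}{120}\ge\frac{41\xi^2-120\xi+91}{120}>0.$$
Thus $e^\xi\ge1+\beta h$, which implies (4.5).

**(iii) When $c\ge\max\{H(a),1.572\}$ and $m\,\delta(c)\ge\ln(1/a)$.** Write $\delta=\delta(c)$, and take $w(u)=\max\{a,e^{-\delta u}\}$. At $u=\ln(1/y)/\delta\le m$, the variable in (4.7) is $Y=yZ$, where $Z=e^{\delta U}$ and $\mathbb EZ=c$. Again it suffices to prove (4.5).

If $h\ge e^\delta$, then $\psi(h)=h-c$, so $\xi=\beta(h-1)=(c-1)(1+\beta)$. The condition $c\ge H(a)$ is equivalent to $(1-a)c/(c-1)\le e$. Therefore
$$(1-a)(1+\beta h)=\frac{(1-a)c}{c-1}\,\xi\le e\,\xi\le e^\xi.\tag{4.9}$$

If $1<h\le e^\delta$, then $\beta=\kappa/(h\ln h-h+1)$, where $\kappa=(c-1)\delta$. In view of (4.9) at $h=e^\delta$, it is enough to show that $G(h)=\beta(h-1)-\ln(1+\beta h)$ is nonincreasing on this interval. With $q=\ln h$, differentiation gives
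$$(1+\beta h)\,G'(h)=\beta^2\Big(\frac q\kappa-\frac{e^q-1-q}{q-1+e^{-q}}\Big).$$
The second fraction is at least $e^{2q/3}$, because
$$(e^q-1-q)e^{-q/3}-(q-1+e^{-q})e^{q/3}=2\sum_{n\text{ odd}}(2^n+1-3n)\frac{(q/3)^n}{n!}\ge0.$$
So we need only $qe^{-2q/3}\le\kappa$ for $0<q\le\delta$. Recall that $\delta>0.845$. For $0.845\le q\le\delta$, the inequality holds because $e^{-2q/3}<0.57<c-1$. For smaller $q$ it then follows from the fact that $qe^{-2q/3}$ increases on $[0,3/2]$.

This verification of (4.5) is also valid for $a=0$ and $c=\gamma$, which we use next.

**(iv) When $c=H(a)$, $m\ge3$ and $m\,\delta_0\ge\ln(e/a+\gamma)$.** Take
$$w(u)=a+(1-a)e^{-\delta_0u},\qquad\varepsilon=(1-a)e^{-m\delta_0},\qquad Z=e^{\delta_0U}.$$
Then (4.7) applies to $Y=a+zZ$ for every $z\ge\varepsilon$. Since $c-1=(1-a)/(e-1+a)$ and $e^{3\delta_0}>(e+1)\gamma$, the assumptions on $m$ give
$$\gamma\varepsilon\le(c-1)a,\qquad(e+1)\varepsilon\le(1-a)/\gamma.\tag{4.10}$$
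Also $1/c-a=(1-a)/\gamma$, and checking the two endpoints shows that
$$a+\gamma q\le c(a+q)\qquad\text{for }0\le q\le(1-a)/\gamma.\tag{4.11}$$

Put $\eta=y-a$. By (4.6), inequality (4.11) applies to $q=\eta+x$. The function $\tilde\sigma(\rho)=\sigma(a+\rho)$ is admissible with $0$ in place of $a$, and in that setting $y(\tilde\sigma)=\eta$. We apply Lemma 4.3 with $0$ and $\gamma$ in place of $a$ and $c$.

If $\eta\ge\varepsilon$, the choice $z=\eta$ gives $\Phi\le a+\gamma(\eta+x)\le c(y+x)$.

Otherwise $\eta=\theta\varepsilon$ with $0\le\theta<1$. We claim that
$$\mathbb E\,\tilde\sigma(\varepsilon Z)\le1+(\gamma-1)\theta.$$
For $\theta=0$, this holds because $\tilde\sigma\le1$. For $\theta>0$, consider the admissible function $\hat\sigma=\tilde\sigma+(1/\theta-1)(\tilde\sigma-1)^+$. It satisfies $(\hat\sigma-1)^+=(\tilde\sigma-1)^+/\theta$, and hence $y(\hat\sigma)\le\eta/\theta=\varepsilon$. The claim follows from Lemma 4.3 applied to $\hat\sigma$.

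The choice $z=\varepsilon$ now gives
$$\Phi\le Q(\theta):=a+\gamma\varepsilon+x\big(1+(\gamma-1)\theta\big).$$
If $x\ge e\varepsilon$, then
$$Q(\theta)-a-\gamma(\eta+x)=(1-\theta)(\gamma-1)(e\varepsilon-x)\le0,$$
and (4.11) finishes the proof. If $x<e\varepsilon$, both sides of the required inequality $Q(\theta)\le c(a+\theta\varepsilon+x)$ are affine in $\theta$. At $\theta=0$, it follows from the first part of (4.10). At $\theta=1$, it is (4.11) with $q=\varepsilon+x$, which is allowed by the second part of (4.10). □

**Corollary 4.4.** *For $0<a<1$ and $c\ge H(a)$,*
$$\mu(c,a)\le M(c,a)\le\begin{cases}\mu(c,a),&\text{if }c\ge1.77\text{ or }\mu(c,a)=1;\\ \mu(c,a)+1,&\text{if }c\ge1.572;\\ \mu(c,a)+2,&\text{in all cases.}\end{cases}$$

*Proof.* Write $\mu=\mu(c,a)$. The lower bound is Theorem 3.1, and the first upper bound follows from cases (i) and (ii) of Theorem 4.1. By (2.4), $e^{\mu\delta}\ge1/(ca)$. As $c<e^\delta$, case (iii) applies with $m=\mu+1$ when $c\ge1.572$.

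Now let $c<1.572$ and $m=\mu+2\ge3$. Then $w_\gamma(\mu)\le w_c(\mu)\le a$, so $e^{\mu\delta_0}\ge1/(\gamma a)$. If $a\le1/4$, then
$$e^{m\delta_0}\ge\frac{e^{2\delta_0}}{\gamma a}>\frac{3.4}a>\frac ea+\gamma.$$
If $a>1/4$, then $e^{m\delta_0}\ge e^{3\delta_0}>12.9>e/a+\gamma$. In both situations case (iv) applies. □

Corollary 4.4 shows that the instances of Section 3 are the hardest ones, up to at most two switches, for every attainable ratio.

**Corollary 4.5.** *For $0<a<1$, the number of switches needed for the ratio of Hu and Xu satisfies*
$$\max\Big\{2,\ \frac1{\delta_0}\ln\frac1{\gamma a}\Big\}\le M(H(a),a)\le\max\Big\{3,\ \Big\lceil\frac1{\delta_0}\ln\Big(\frac ea+\gamma\Big)\Big\rceil\Big\}.$$
*Thus it equals $\delta_0^{-1}\ln(1/a)+O(1)$. When $a\le0.01$, it is either $\lceil\ln(1/a)/\delta(H(a))\rceil$ or one less.*

*Proof.* For $c=c_1(a)$ we have $1-a=(1-1/c)e^{1/c}<e(1-1/c)$, so $c_1(a)>H(a)$. By Theorem 3.1, one switch never suffices. The logarithmic lower bound follows from Theorem 3.1, $H(a)<\gamma$ and (2.4). The upper bound is case (iv) of Theorem 4.1. For $a\le0.01$ we have $H(a)>1.572$, and the last assertion follows from case (iii), Theorem 3.1 and (2.4). □

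For example, when $a=10^{-4}$, the lower bound exceeds $10.1$ and $\ln(1/a)/\delta(H(a))<10.9$. Exactly eleven switches are then needed to guarantee $H(a)$ on all instances.

**Corollary 4.6.** *We have $R(1,a)=c_1(a)$ for all $0<a<1$, and $R(m,a)=c_m(a)$ whenever $0<a\le w_{1.77}(m)$. For fixed $m$,*
$$R(m,a)\sim\big((m+1)!\,a\big)^{-1/(m+1)}\qquad(a\to0).$$

*Proof.* The equalities follow from Theorem 3.1 and cases (i) and (ii) of Theorem 4.1. Moreover, $\nu(m)\ge m+1$, with equality with probability $\Pr(S_{m+1}\ge m)=1/(m+1)!$. Hence $w_c(m)\sim c^{-(m+1)}/(m+1)!$ as $c\to\infty$. □

The exact formula covers $a\le0.085$ for two switches and $a\le0.03$ for three. The number $c_1(a)$ is known from a different problem. It is the limiting ratio of the min-search problem of Lorenz *et al.* [10], which is the cost version of one-way trading [3], for prices in $[a,1]$.

**Corollary 4.7.** *Suppose that moving from slope $i$ to slope $j$ may have any cost between $b_j-b_i$ and $b_j$, and that the number of switches is unrestricted. For $0<a<1$, the optimal randomized ratio, in the worst case over such instances with $r_k/r_0=a$, lies between $H(a)$ and $c_1(a)$. Hence it is $1+(1-a)/e+O((1-a)^2)$ as $a\to1$.*

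*Proof.* The offline cost and the cost of a one-switch algorithm are the same as in the additive model, so Theorem 4.1(i) gives the upper bound. Two-slope instances give the lower bound. Both bounds have the stated expansion, since $1-1/H(a)=(1-a)/e$ and $1-1/c_1(a)=(1-a)e^{-1/c_1(a)}$. □

Corollary 4.7 shows that, to first order in $1-a$, the bound of Hu and Xu holds without additivity.

## 5. Conclusion

We have studied additive multislope ski rental with $r_k>0$ and a limited number of switches. The ratio $\frac e{e-1+r_k/r_0}$ can be guaranteed with $\delta_0^{-1}\ln(r_0/r_k)+O(1)$ switches, however many slopes are offered, and in the worst case this many are necessary. The Erlang condition (1.1) is necessary and sufficient for one switch, and for any number of switches when $c\ge1.77$. For $H(a)\le c<1.77$, our bounds may differ by one or two switches, and we have not closed this gap. We conjecture that $R(m,a)=\max\{H(a),c_m(a)\}$ for all $m$ and $a$. It also remains to describe the algorithms of Theorem 4.1 by explicit profiles such as those of [6].

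## References

[1] J. Augustine, S. Irani and C. Swamy, Optimal power-down strategies. *SIAM J. Comput.* **37** (2008) 1499–1516.

[2] Y. Azar, I.R. Cohen and A. Roytman, Online lower bounds via duality. *Proc. of the 28th ACM-SIAM Symposium on Discrete Algorithms* (2017) 1038–1050.

[3] R. El-Yaniv, A. Fiat, R.M. Karp and G. Turpin, Optimal search and one-way trading online algorithms. *Algorithmica* **30** (2001) 101–139.

[4] A.K. Erlang, The theory of probabilities and telephone conversations. *Nyt Tidsskrift for Matematik B* **20** (1909) 33–39.

[5] H. Fujiwara, T. Kitano and T. Fujito, On the best possible competitive ratio for the multislope ski-rental problem. *J. Comb. Optim.* **31** (2016) 463–490.

[6] M. Hu and W. Xu, A better bound of randomized algorithms for the multislope ski-rental problem. *RAIRO-Theor. Inf. Appl.* **51** (2017) 91–98.

[7] A.R. Karlin, M.S. Manasse, L.A. McGeoch and S.S. Owicki, Competitive randomized algorithms for nonuniform problems. *Algorithmica* **11** (1994) 542–571.

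[8] A.R. Karlin, M.S. Manasse, L. Rudolph and D.D. Sleator, Competitive snoopy caching. *Algorithmica* **3** (1988) 79–119.

[9] J.F.C. Kingman, A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* **60** (1964) 359–361.

[10] J. Lorenz, K. Panagiotou and A. Steger, Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* **55** (2009) 311–328.

[11] Z. Lotker, B. Patt-Shamir and D. Rawitz, Ski rental with two general options. *Inf. Process. Lett.* **108** (2008) 365–368.

[12] Z. Lotker, B. Patt-Shamir and D. Rawitz, Rent, lease or buy: Randomized algorithms for multislope ski rental. *SIAM J. Discrete Math.* **26** (2012) 718–736.

[13] T. Meng, Multislope ski rental: The deterministic ratio tends to 4, and how fast. Preprint arXiv:2612.13287 (2026).

[14] A.C.-C. Yao, Probabilistic computations: Toward a unified measure of complexity. *Proc. of the 18th IEEE Symposium on Foundations of Computer Science* (1977) 222–227.
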